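\documentclass[11pt]{article}

\usepackage{times}
\usepackage[round]{natbib}
\usepackage{amsmath, amsthm, amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}

\newenvironment{restated}[1]{\medskip\noindent{\sc Lemma \ref{#1}.}\ \itshape}{\par\medskip}

\newcommand{\mm}{\mathit{mm}}
\newcommand{\cmm}{\mathit{cmm}}
\newcommand{\reg}{\mathit{reg}}
\newcommand{\Folk}{\mathit{Folk}}
\newcommand{\Lab}{\textup{\textsc{Label}}}
\newcommand{\EOL}{\textup{\textsc{End-of-Line}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IZ}{\mathbb{Z}}

\title{Individual Rationality: The Complexity of Giving Three or More
Players Their Minimax Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

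\begin{document}
\maketitle

\begin{abstract}
An outcome of a game is \emph{individually rational} if each player gets at
least her minimax value, the payoff to which the others can hold her by
randomizing independently. A theory of cooperation can hardly ask for less,
and by Nash's theorem the requirement can always be met. With two players it
can be met in polynomial time, and a Pareto-optimal profile is a
\emph{cooperative equilibrium} in the sense of Rong and Halpern exactly when
it is individually rational. We determine how hard it is to meet with more
players. For every fixed $n\ge 3$, finding an approximately individually
rational outcome of an $n$-player game is equivalent, under polynomial-time
Turing reductions, to the following problem: given an instance of a PPAD
problem whose candidate solutions carry labels from $\{1,\ldots,n\}$, output
the label of some solution. The lower bound holds with inverse-polynomial
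additive error, with side payments, and in games where exactly one player
wins. The upper bound holds with exponentially small error and needs neither
side payments nor correlation. Thus, unless bimatrix games with a unique Nash
equilibrium can be solved in polynomial time, no solution concept for three
players that always exists and is individually rational can be computed in
polynomial time to inverse-polynomial accuracy. Under the same assumption, one
cannot find, in polynomial time and to that accuracy, even the payoffs of some
equilibrium of a three-player infinitely repeated game.
\end{abstract}

\section{Introduction}

Cooperative solution concepts differ over how the gains from cooperation
should be divided, but they largely agree on a floor. A player should not
accept less than she could get by walking away and responding as well as she
can to whatever the others do. The least that this can bring her is her
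\emph{minimax value}, and an outcome that gives all players their minimax
values is \emph{individually rational}.

Consider the game in Table~\ref{table:coins}, in which three players each show
heads or tails. Player 1 wins a dollar unless players 2 and 3 match each other
and differ from her. In that case, the dollar goes to player 2 if they show
heads, and to player 3 if they show tails.

\begin{table}[htb]
\begin{center}
\begin{tabular}{c | c c}
1 plays $H$ & $H$ & $T$\\
\hline
$H$ & (1,0,0) & (1,0,0)\\
$T$ & (1,0,0) & (0,0,1)
\end{tabular}
\qquad
\begin{tabular}{c | c c}
1 plays $T$ & $H$ & $T$\\
\hline
$H$ & (0,1,0) & (1,0,0)\\
$T$ & (1,0,0) & (1,0,0)
\end{tabular}
\end{center}
\caption{The coin game. Player 2 chooses the row and player 3 the column.}
\label{table:coins}
\end{table}

\noindent
If players 2 and 3 had a secret coin in common, they could hold player 1 to
fifty cents. Acting independently, they can hold her only to seventy-five
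cents. She therefore has good reason to refuse any agreement that gives her
less than that. The standard tractable solution concepts do not respect this
reason; for example, the game has a correlated equilibrium that gives her
fifty cents.

Every Nash equilibrium (NE) is individually rational, so an individually
rational outcome always exists. But finding a NE is PPAD-complete
\citep{DGP09,CDT09}, and part of the appeal of cooperative solution concepts is
that they may avoid this cost. \citet{RH14} showed that their
\emph{cooperative equilibrium} (CE) exists in every 2-player game and can be
found in polynomial time. They left its extension to more players open,
pointing out that punishing a deviator may then require the other players to
coordinate. We show that, among Pareto-optimal profiles, being a CE is the same
as being individually rational. Their question thus leads to a more basic one,
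which concerns all solution concepts at once. With three or more players, can
we efficiently find \emph{any} individually rational outcome?

Two hardness results of \citet{BCIKMP10} come close to this question, but
neither answers it. The first is that minimax values in 3-player games are
NP-hard to approximate. However, we do not need to know the minimax values in
order to exceed them; indeed, our problem reduces to finding an approximate NE,
so it is not NP-hard unless NP $=$ coNP. The second is that equilibrium
\emph{strategies} of repeated 3-player games are PPAD-hard to find. However, in
the games used to prove this, the equilibrium payoffs are known in advance.

We answer the question by identifying the complexity of the problem exactly. In
the problem $\Lab_n$, we are given an instance of the PPAD-complete problem
\EOL, together with a circuit that assigns one of the labels $1,\ldots,n$ to
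each candidate solution. We must output the label of some solution; we need not
produce the solution itself. Our main result is that, \emph{for every fixed
$n\ge3$, finding an approximately individually rational outcome of an
$n$-player game is polynomial-time Turing equivalent to $\Lab_n$}. The
equivalence holds whether the additive error is inverse-polynomial or
exponentially small, and whether or not correlation and side payments are
allowed.

The lower bound already holds for a question with only three possible answers.
In a 3-player game in which exactly one player wins, Nash's theorem tells us
that some player can be held by the other two, randomizing independently, to a
winning probability of at most $1/3$. Which player? Naming one, even with
inverse-polynomial slack, is as hard as $\Lab_3$.

An algorithm for $\Lab_2$ can read off, bit by bit, the solution of any
instance that has only one. So the problem is at least as hard as solving
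bimatrix games with a unique NE, which in turn is hard under cryptographic
assumptions \citep{GGH26,BPR15}. Unless such games can be solved in polynomial
time, no solution concept for three players can always exist, be individually
rational, and be computable in polynomial time to inverse-polynomial accuracy.
This applies to every extension of CE that keeps individual rationality. It
also applies to the Folk Theorem: although the set of equilibrium payoffs of a
repeated game is a nonempty convex polytope in $\IR^3$, it is hard to find a
point near it. We do not prove PPAD-hardness. By our theorem, the problem is
PPAD-hard (under Turing reductions) if and only if $\Lab_n$ is.

The main difficulty in the lower bound is that an algorithm may overestimate
minimax values. To stop it from doing so, we need a game in which the minimax
values leave almost nothing to spare. We build a zero-sum game in which
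\emph{every} player can make a profit unless the others present a solution that
carries her label. Each player's profit must come from the other players, who
must in turn be able to protect themselves. It turns out that this can be
arranged with three players.

We proceed as follows. Section~\ref{sec:IR} defines individual rationality and
relates it to CE. Section~\ref{sec:main} states the main theorem;
Sections~\ref{sec:lower} and~\ref{sec:upper} prove its two directions.
Section~\ref{sec:consequences} draws the consequences for CE and for repeated
games, and Section~\ref{sec:related} compares our results to earlier work.

\section{Individual Rationality and Cooperative Equilibrium}\label{sec:IR}

We consider finite normal-form games with players $1,\ldots,n$, action sets
$A_1,\ldots,A_n$, and rational payoffs $u_i(a)$, listed explicitly. We write
$\Delta(X)$ for the set of distributions on $X$. A \emph{strategy} for player
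$i$ is an element of $\Delta(A_i)$. In a \emph{strategy profile} $s$, the
players randomize independently; $U_i(s)$ is player $i$'s expected payoff, and
$U(s)=(U_1(s),\ldots,U_n(s))$. A profile is an \emph{$\eps$-NE} if no player
can gain more than $\eps$ by deviating. Inequalities between vectors hold
coordinatewise, and $\one$ is the all-ones vector.

\begin{defn}
The \emph{minimax value} of player $i$ is
$$\mm_i=\min_{s_{-i}\in\prod_{j\ne i}\Delta(A_j)}\ \max_{s_i\in\Delta(A_i)}U_i(s_i,s_{-i}).$$
Her \emph{correlated minimax value} $\cmm_i$ is defined in the same way, with
the minimum taken over $\Delta(\prod_{j\ne i}A_j)$. A vector $v\in\IR^n$ is
\emph{$\eps$-individually rational} if $v\ge\mm-\eps\one$, and
\emph{individually rational} if this holds with $\eps=0$. We apply the same
terms to a profile $s$ by taking $v=U(s)$.
\end{defn}

Clearly $\cmm\le\mm$, with equality if $n=2$. The vector $\cmm$ can be computed
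by linear programming. If $s$ is an $\eps$-NE, then
\begin{equation}\label{eq:nash}
\mm_i\le\max_{s_i'}U_i(s_i',s_{-i})\le U_i(s)+\eps\quad\text{for all }i.
\end{equation}
Thus, by the theorem of \citet{Nash50}, every game has an individually rational
profile.

\begin{defn}
A game is a \emph{one-winner game} if every action profile pays 1 to one player
and 0 to all the others. A \emph{division} in such a game is a vector
$v\in\IR^n$ with $\sum_iv_i\le1$.
\end{defn}

The divisions include everything that the players could achieve with
correlation and side payments.

\begin{exmp}
\textit{The coin game:} This is a one-winner game. Suppose that players 2 and 3
show heads with probabilities $p$ and $q$. By best responding, player 1 loses
with probability $\min(pq,(1-p)(1-q))$. This is at most $1/4$, with equality if
$p=q=1/2$, so $\mm_1=3/4$. Player 1 can by herself prevent either of the others
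from winning, so $\mm_2=\mm_3=0$. Now suppose that players 2 and 3 both follow
one fair coin, while player 1 follows another. Nobody gains by disobeying, so
this is a correlated equilibrium. Its payoffs are $(1/2,1/4,1/4)$, so it is not
individually rational. \hfill$\square$
\end{exmp}

We now recall the solution concept of \citet{RH14}.

\begin{defn}
A profile $s$ in a 2-player game is a \emph{cooperative equilibrium (CE)} if,
for each player $i$, with opponent $j$, and each strategy $s_i'$, at least one
of the following holds:
\begin{enumerate}
\item $U_i(s_i',s_j')\le U_i(s)$ for every best response $s_j'$ to $s_i'$;
\item $U_j(s_i',s_j')<U_j(s)$ for every $s_j'$, and $U_i(s_i',s_j')\le U_i(s)$
for some $s_j'$.
\end{enumerate}
\end{defn}

In words, a deviation either does not pay once the opponent adjusts to it, or
it hurts the opponent, who is able to punish it. A profile is
\emph{Pareto optimal} if no profile makes some player better off and no player
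worse off.

\begin{thm}\label{thm:CE}
In a 2-player game, every CE is individually rational, and every Pareto-optimal
individually rational profile is a CE.
\end{thm}
\begin{proof}
Let $s$ be a CE. Under either condition, each $s_i'$ has a response $s_j'$ with
$U_i(s_i',s_j')\le U_i(s)$. Hence $U_i(s)\ge\max_{s_i'}\min_{s_j'}U_i(s_i',s_j')$,
which equals $\mm_i$ by the minimax theorem.

Now let $s$ be Pareto optimal and individually rational, and suppose that
condition 1 fails for $s_i'$. Then some best response to $s_i'$ gives $i$ more
than $U_i(s)$. By Pareto optimality, it gives $j$ less than $U_j(s)$. Since it
is a best response, so does every other strategy of $j$. Finally, $j$ has a
strategy that holds $i$ to $\mm_i\le U_i(s)$. So condition 2 holds.
\end{proof}

Thus, the Pareto-optimal CE are exactly the Pareto-optimal individually
rational profiles. This description makes sense for any number of players, and
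asks for no correlation among the punishers. For computational purposes we use
an approximate version of Pareto optimality: a profile $s$ is
\emph{$\eps$-efficient} if there is no profile $s'$ with $U_i(s')>U_i(s)+\eps$
for all $i$.

\section{The Complexity of Finding an Individually Rational Outcome}
\label{sec:main}

An instance of \EOL\ consists of circuits
$\mathit{succ},\mathit{pred}:\{0,1\}^\ell\to\{0,1\}^\ell$ with
$\mathit{pred}(0^\ell)=0^\ell\ne\mathit{succ}(0^\ell)$. A \emph{solution} is a
string $w$ such that $\mathit{pred}(\mathit{succ}(w))\ne w$ or
$\mathit{succ}(\mathit{pred}(w))\ne w\ne0^\ell$. A solution always exists, and
PPAD consists of the search problems that reduce to finding one. We use two
known results, in the following form.

\begin{thm}[\citealp{CDT09}]\label{thm:CDT}
There is a polynomial-time algorithm that maps an instance $I$ of \EOL\ to a
2-player game $H$ with payoffs in $[0,1]$ and a number $\eps_0$, where
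$1/\eps_0$ is a positive integer bounded by a polynomial in the size of $I$.
There is a second polynomial-time algorithm that maps $I$ and any rational
$\eps_0$-NE of $H$ to a solution of $I$.
\end{thm}

\begin{thm}[\citealp{DGP09,EY10}]\label{thm:DGP}
For each fixed $n$, finding a rational $\delta$-NE of an $n$-player game is in
PPAD, even if $\delta>0$ is given in binary.
\end{thm}

\begin{defn}
An instance of $\Lab_k$ consists of an instance of \EOL\ and a circuit
$\chi:\{0,1\}^\ell\to\{1,\ldots,k\}$. A label $c$ is \emph{present} if
$\chi(w)=c$ for some solution $w$, and \emph{absent} otherwise. The task is to
output a label that is present.
\end{defn}

The problem $\Lab_2$ is the decision version of PPAD, in the sense in which
\citet{EY10} define decision versions of fixed-point problems. Clearly $\Lab_k$
reduces to $\Lab_{k+1}$, and both reduce to \EOL. As usual, a Turing reduction
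to a problem with several correct answers must work whichever correct answers
it receives. We say that $\eps$ is \emph{given in unary} if $1/\eps$ is an
integer written in unary.

\begin{thm}\label{thm:main}
Fix $n\ge3$. The following problems are equivalent under polynomial-time Turing
reductions.
\begin{enumerate}
\item[(a)] $\Lab_n$.
\item[(b)] Given an $n$-player one-winner game and $\eps$ in unary, name a
player $i$ with $\mm_i\le1/n+\eps$.
\item[(c)] Given an $n$-player one-winner game and $\eps$ in unary, find an
$\eps$-individually rational division.
\item[(d)] Given any $n$-player game with payoffs in $[0,1]$ and $\eps>0$ in
binary, find a strategy profile that is $\eps$-individually rational and
$\eps$-efficient.
\end{enumerate}
\end{thm}
\begin{proof}
Theorem~\ref{thm:lower} below reduces (a) to (b). To reduce (b) to (c), name a
player $i$ whose share $v_i$ is smallest; then $\mm_i\le v_i+\eps\le1/n+\eps$.
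To reduce (c) to (d), output $U(s)$. Theorem~\ref{thm:upper} below reduces (d)
to (a).
\end{proof}

Duplicating actions does not change minimax values. So, for any constant $c>0$,
the theorem remains true if we take $\eps=N^{-c}$ in (b) and (c), where $N$ is
the number of actions per player. For constant $\eps$, on the other hand, (b)
and (c) can be solved in quasi-polynomial time, by (\ref{eq:nash}) and the
algorithm of \citet{LMM03}.

\citet{GGH26} define UPPAD as the class of problems that reduce to \EOL\ under
the promise that there is exactly one solution. They show that finding the NE
of a bimatrix game that is promised to have only one is UPPAD-complete. They
also observe that UPPAD contains the P-matrix linear complementarity problem
and the unique sink orientation problem, and that it is hard under the
cryptographic assumptions of \citet{BPR15}.

\begin{cor}\label{cor:unique}
If, for some $n\ge3$, any of the problems in Theorem~\ref{thm:main} can be
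solved in polynomial time, then so can every problem in UPPAD.
\end{cor}
\begin{proof}
Take an instance of \EOL\ with a unique solution $w^*$. With the labeling
$\chi(w)=1+w_j$, the only label present is $1+w_j^*$. So $\ell$ calls to an
algorithm for $\Lab_n$ determine $w^*$.
\end{proof}

\section{From Labels to Individual Rationality}\label{sec:lower}

The reduction has three steps. We first express the labels as linear functions
of the approximate equilibria of a symmetric 2-player game. We then build a
zero-sum game whose minimax values are bounded below in terms of these
functions. Finally, we turn the zero-sum game into a one-winner game.

\medskip\noindent\textbf{Notation:} Let $S$ be a finite set, and let
$\beta,\nu\in\Delta(S)$. For $g:S\to\IR$, we write $g(\beta)$ for the
expectation of $g$ under $\beta$. For $R:S\times S\to\IR$, we write
$R(\beta,\nu)$ for the expectation of $R(a,a')$ when $a$ and $a'$ are drawn
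independently from $\beta$ and $\nu$. The \emph{regret} of $\beta$ is
$$\reg(\beta)=\max_{e\in S}R(e,\beta)-R(\beta,\beta)\ge0.$$
It is 0 exactly when $(\beta,\beta)$ is a NE of the symmetric game with payoff
function $R$.

\begin{lem}\label{lem:readout}
Fix $n\ge2$. Given an instance of $\Lab_n$, we can compute in polynomial time a
set $S$, a function $R:S\times S\to[0,1]$, functions
$g_1,\ldots,g_n:S\to[-1,1]$ with $\sum_cg_c=0$, and a number $\eta\in(0,1]$
with $1/\eta$ polynomially bounded, such that
$$\reg(\beta)+g_c(\beta)\ge\eta\quad\text{for every absent label $c$ and every
$\beta\in\Delta(S)$.}$$
\end{lem}

The proof, given in Appendix~\ref{app:readout}, uses standard techniques for
simulating circuits by games. The next theorem is the heart of the reduction.

\begin{thm}\label{thm:audit}
Fix $n\ge3$. Given $R:S\times S\to[0,1]$, functions $g_1,\ldots,g_n:S\to[-1,1]$
with $\sum_ig_i=0$, and $t\in(0,1]$, we can compute in polynomial time an
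$n$-player zero-sum game with payoffs in $[-7n/t,7n/t]$ in which
$$\mm_i\ \ge\ \min_{\beta\in\Delta(S)}\big(\reg(\beta)+g_i(\beta)\big)-2nt
\quad\text{for every player $i$.}$$
\end{thm}

The idea is as follows. Player 1 announces a distribution $\beta$, which
determines the payments $g_i(\beta)$, and each of the other players audits her
and collects at least $\reg(\beta)$. An auditor cannot measure the regret of
$\beta$ from one sample, so he also uses a sample supplied by a third player.
This leaves player 1 paying for everything. To compensate her, we have players
2 and 3 make payments to her, which they can avoid by imitation: player 2 by
imitating player 3, and player 3 by imitating player 1. If player 1 knows the
distribution that player 3 uses, she can move a distance $t$ from it in the
direction of a best response. This earns her a large multiple of its regret,
and costs her little in the audits.

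\begin{proof}
For $\beta,\nu\in\Delta(S)$, let
$$d(\beta,\nu)=\max_{e\in S}|R(e,\beta)-R(e,\nu)|,\qquad
W(\beta,\nu)=\max_{e\in S}R(e,\nu)-R(\beta,\nu)+2d(\beta,\nu).$$
Replacing $\nu$ by $\nu'$ changes each of $\max_eR(e,\nu)$, $R(\beta,\nu)$, and
$d(\beta,\nu)$ by at most $d(\nu,\nu')$. It follows that
\begin{equation}\label{eq:W}
\reg(\beta)\le W(\beta,\nu)\qquad\text{and}\qquad
W(\beta,\nu')\le W(\beta,\nu)+4d(\nu,\nu').
\end{equation}

A \emph{test} is a pair $\tau=(e,\sigma)\in S\times\{-1,1\}$, and an
\emph{audit} is a pair $\alpha=(e',\tau)$, where $e'\in S$ and $\tau$ is a
test. For $a,a'\in S$, define
$$T_\tau(a,a')=\sigma\big(R(e,a)-R(e,a')\big),\qquad
V_\alpha(a,a')=R(e',a')-R(a,a')+2T_\tau(a,a').$$
Thus $\max_\tau T_\tau(\beta,\nu)=d(\beta,\nu)$ and
$\max_\alpha V_\alpha(\beta,\nu)=W(\beta,\nu)$.

In the game, player 1 chooses $a_1\in S$ and a test $\tau$. Each player $i\ge2$
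chooses $a_i\in S$ and an audit $\alpha_i$. (The choice of $a_i$ is irrelevant
if $i\ge4$.) The following payments, which may be negative, are then made.
\begin{enumerate}
\item[P1.] Player 1 pays $V_{\alpha_3}(a_1,a_2)$ to player 3, and pays
$V_{\alpha_i}(a_1,a_3)$ to each player $i\notin\{1,3\}$.
\item[P2.] Player 2 pays $(2n+4)\,T_\tau(a_2,a_3)$ to player 1.
\item[P3.] Player 3 pays $\frac nt\big(R(a_1,a_2)-R(a_3,a_2)\big)$ to player 1.
\item[P4.] Each player $i$ receives $g_i(a_1)$.
\end{enumerate}
The game is zero-sum, and each player has at most $2|S|^3$ actions. Since
$|T_\tau|\le1$ and $|V_\alpha|\le3$, every payoff is at most
$3(n-1)+(2n+4)+n/t+1\le7n/t$ in absolute value.

Each single payment depends on at most one of the two components of any
player's action. Since different players randomize independently, its
expectation depends only on the marginal distributions of these components. Let
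$\beta$, $\gamma$, and $\mu$ be the distributions of $a_1$, $a_2$, and $a_3$.
For each player $i$, we fix arbitrary strategies for the others and describe a
response that achieves the required bound.

\emph{Player 2} takes $\gamma=\mu$, so that P2 has expectation 0 for every
test. With the best audit, he collects $W(\beta,\mu)\ge\reg(\beta)$ in P1. His
payoff is at least $\reg(\beta)+g_2(\beta)$.

\emph{Player 3} takes $\mu=\beta$, so that P3 has expectation 0. With the best
audit, he collects $W(\beta,\gamma)\ge\reg(\beta)$ in P1. His payoff is at
least $\reg(\beta)+g_3(\beta)$.

\emph{A player $i\ge4$} chooses the best audit, and gets
$W(\beta,\mu)+g_i(\beta)\ge\reg(\beta)+g_i(\beta)$.

\emph{Player 1} is the remaining case. Let $r=\reg(\mu)$ and
$\bar d=d(\gamma,\mu)$, and let $e^*$ maximize $R(e,\mu)$. She chooses the best
test, which collects $(2n+4)\bar d$ in P2, and takes
$$\beta=(1-t)\mu+te^*.$$
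In P3 she then collects
$$\frac nt\big(R(\beta,\gamma)-R(\mu,\gamma)\big)
=n\big(R(e^*,\gamma)-R(\mu,\gamma)\big)\ge n(r-2\bar d).$$
Since $R$ takes values in $[0,1]$, we have $d(\beta,\mu)\le t$. Moreover,
$\max_eR(e,\mu)-R(\beta,\mu)=(1-t)r$. Together with (\ref{eq:W}), this gives
$$\reg(\beta)\le W(\beta,\mu)\le r+2t\qquad\text{and}\qquad
W(\beta,\gamma)\le r+2t+4\bar d.$$
So, whatever audits are chosen, she pays at most $(n-1)(r+2t)+4\bar d$ in P1.
Her payoff is therefore at least
\begin{align*}
&(2n+4)\bar d+n(r-2\bar d)-(n-1)(r+2t)-4\bar d+g_1(\beta)\\
&\qquad=(r+2t)-2nt+g_1(\beta)\ \ge\ \reg(\beta)+g_1(\beta)-2nt.\qedhere
\end{align*}
\end{proof}

\begin{thm}\label{thm:lower}
Fix $n\ge3$. Given an instance of $\Lab_n$, we can compute in polynomial time
an $n$-player one-winner game and a number $\eps$ in unary such that every
player $i$ with $\mm_i\le1/n+\eps$ is a present label.
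\end{thm}
\begin{proof}
Apply Lemma~\ref{lem:readout}, and then Theorem~\ref{thm:audit} with
$t=\eta/(4n)$. This gives a zero-sum game with payoffs $u_i\in[-B,B]$, where
$B=7n/t$, in which $\mm_i\ge\eta/2$ whenever label $i$ is absent.

Let $D=\lceil6nB/\eta\rceil$, which is polynomially bounded, and let
$\eps=1/D$. Replace $u_i$ by $u_i'=1/n+u_i/(nB)$. The new payoffs are
nonnegative and sum to 1, and if label $i$ is absent, then player $i$'s minimax
value is now at least $1/n+3\eps$. For each action profile $a$, let
$$k_i(a)=\Big\lfloor D\sum_{j\le i}u_j'(a)\Big\rfloor
-\Big\lfloor D\sum_{j<i}u_j'(a)\Big\rfloor.$$
These are nonnegative integers that sum to $D$, and $k_i(a)/D\ge u_i'(a)-\eps$.
Partition $\IZ_D$ into sets $K_1(a),\ldots,K_n(a)$ with $|K_i(a)|=k_i(a)$.

In the one-winner game, each player $j$ chooses an action of the zero-sum game
together with a residue $z_j\in\IZ_D$. If $a$ is the resulting action profile
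of the zero-sum game, then player $i$ wins if $\sum_jz_j\in K_i(a)$.

Suppose that label $i$ is absent, and fix strategies for the other players.
These induce independent strategies in the zero-sum game. Let player $i$ best
respond to those, and choose $z_i$ uniformly and independently. Then
$\sum_jz_j$ is uniform and independent of $a$, so her winning probability is
the expectation of $k_i(a)/D$, which is at least $1/n+2\eps$. Hence
$\mm_i>1/n+\eps$ in the one-winner game.
\end{proof}

\section{From Individual Rationality to Labels}\label{sec:upper}

Given a game with payoffs in $[0,1]$, let
$$F=\{b\in\IR^n: U(s)\ge b\text{ for some strategy profile }s\}.$$
This set need not be convex. Nevertheless, membership in it is easy to test,
because profiles with small supports suffice. For $n=2$, this observation
underlies the algorithms of \citet{RH14}. We prove the following version in
Appendix~\ref{app:feasible}.

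\begin{lem}\label{lem:feasible}
Fix $n$. Given an $n$-player game with payoffs in $[0,1]$ and a rational vector
$b$, we can decide in polynomial time whether $b\in F$. If $b\in F$ and $b\ge0$,
then, given $\delta>0$ in binary, we can find in polynomial time a rational
$2\delta$-efficient profile $s$ with $U(s)\ge b-\delta\one$.
\end{lem}

Our algorithm maintains an approximate upper bound $b$ on the vector of minimax
values, and lowers it until it lies in $F$. If $c\notin F$, then in every
approximate NE some player $i$ gets less than $c_i$. A call to $\Lab_n$ names
such a player, which lets us lower $b_i$. To reach exponentially small error,
we must choose $c$ so that every possible answer makes enough progress.

\begin{thm}\label{thm:upper}
Fix $n$. Given an $n$-player game with payoffs in $[0,1]$ and $\eps>0$ in
binary, we can find an $\eps$-individually rational and $\eps$-efficient
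profile in polynomial time with an oracle for $\Lab_n$.
\end{thm}
\begin{proof}
Let $L\ge1$ be the least integer with $\delta=2^{-L}\le\eps/3$. We maintain a
vector $b\in\delta\IZ^n\cap[0,1]^n$ with $\mm\le b+2\delta\one$, starting from
$b=\one$. For $k\in\{0,\ldots,L\}^n$, define $c^k$ by
$c_i^k=b_i-\delta(2^{k_i}-1)$, and let $|k|=\sum_ik_i$. Call $k$
\emph{admissible} if $c^k\ge0$ and $c^k\notin F$. As long as $b\notin F$, we
repeat the following steps.
\begin{enumerate}
\item Using Lemma~\ref{lem:feasible}, find an admissible $k$ that maximizes
$|k|$, and let $c=c^k$. (There are $(L+1)^n$ candidates, and $k=0$ is
admissible.)
\item By Theorem~\ref{thm:DGP}, there is an instance of \EOL\ each of whose
solutions $w$ yields a $\delta$-NE $s^w$ in polynomial time. Label $w$ with the
least $i$ such that $U_i(s^w)<c_i$; there is one because $c\notin F$. Strings
that are not solutions get label 1. Let $i$ be the oracle's answer for this
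instance of $\Lab_n$.
\item Set $b_i=c_i-\delta$.
\end{enumerate}
In step 2, some $\delta$-NE $s$ satisfies $0\le U_i(s)<c_i$. So $c_i\ge\delta$,
and the new value of $b_i$ is nonnegative. By (\ref{eq:nash}), we have
$\mm_i<c_i+\delta$, so the invariant is preserved. When the loop ends,
$b\in F$, and Lemma~\ref{lem:feasible} gives a $2\delta$-efficient profile $s$
with $U(s)\ge b-\delta\one\ge\mm-3\delta\one$.

To bound the number of iterations, let
$$X=\{z\in\delta\IZ^n:0\le z\le b,\ z\notin F\}.$$
This set is nonempty as long as $b\notin F$, and it never gains points. The
complement of $F$ is closed upward, so $X$ contains all $2^{|k|}$ grid points
$z$ with $c\le z\le b$. Whatever the oracle answers, step 3 removes all of them.

On the other hand, give each $z\in X$ the \emph{type} $k'\in\{0,\ldots,L\}^n$
determined by
$$2^{k_i'}\le(b_i-z_i)/\delta+1<2^{k_i'+1}\quad\text{for all }i.$$
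Then $z\le c^{k'}$, so $k'$ is admissible. At most $2^{|k'|}\le2^{|k|}$ points
have type $k'$, so $|X|\le(L+1)^n2^{|k|}$. Each iteration therefore removes at
least a fraction $(L+1)^{-n}$ of $X$. Initially $|X|\le2^{n(L+1)}$, so there
are at most $n(L+1)^{n+1}$ iterations.
\end{proof}

\section{Cooperative Equilibrium and Repeated Games}\label{sec:consequences}

Theorem~\ref{thm:CE} suggests two extensions of Pareto-optimal CE to $n$
players, depending on whether the players who punish a deviator can correlate
their actions. Both always exist, and they coincide if $n=2$. Our results show
that the difficulty about coordination raised by \citet{RH14} is also a
computational one.

\begin{cor}\label{cor:dichotomy}
Fix $n\ge3$, and consider $n$-player games with payoffs in $[0,1]$ and $\eps>0$
given in binary. An $\eps$-efficient profile $s$ with $U(s)\ge\cmm-\eps\one$
can be found in polynomial time. Finding one with $U(s)\ge\mm-\eps\one$ is
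polynomial-time Turing equivalent to $\Lab_n$.
\end{cor}
\begin{proof}
For the first claim, compute $\cmm$ by linear programming. It lies in $F$,
since $\cmm\le\mm\le U(s^*)$ for any NE $s^*$. Now apply
Lemma~\ref{lem:feasible} with $\delta=\eps/2$. The second claim is part of
Theorem~\ref{thm:main}.
\end{proof}

The lower bound does not depend on how CE is extended. Any solution concept
that always exists and is individually rational yields a solution to problem
(c) of Theorem~\ref{thm:main}, even if it uses a mediator or side payments. For
example, it is $\Lab_3$-hard to find an individually rational correlated
equilibrium of a 3-player game.

We turn to repeated games. Let $\Folk(G)$ be the set of individually rational
vectors in the convex hull of the payoff vectors of $G$. By the Folk Theorem,
this is the set of NE payoffs of the undiscounted infinite repetition of $G$
with perfect monitoring; it also contains the normalized NE payoffs of the
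discounted repetition, for every discount factor \citep{Sorin92}.

\begin{exmp}
\textit{The coin game, continued:} Here $\Folk(G)$ is the triangle with
vertices $(1,0,0)$, $(3/4,1/4,0)$, and $(3/4,0,1/4)$. The payoff vector
$(1/2,1/4,1/4)$ of the correlated equilibrium described earlier is not a NE
payoff of the repeated game, however patient the players are.
\hfill$\square$
\end{exmp}

\begin{cor}\label{cor:folk}
Fix $n\ge3$. Given an $n$-player game $G$ with payoffs in $[0,1]$ and $\eps>0$,
the problem of finding a vector within distance $\eps$ of $\Folk(G)$, in the
maximum norm, is polynomial-time Turing equivalent to $\Lab_n$. This is true
whether $\eps$ is given in unary or in binary.
\end{cor}
\begin{proof}
Suppose that $G$ is a one-winner game and that $w$ is within $\eps/2$ of some
$v\in\Folk(G)$. Let $w_i$ be the smallest coordinate of $w$. Some coordinate of
$v$ is at most $1/n$, so $w_i\le1/n+\eps/2$ and $\mm_i\le v_i\le1/n+\eps$. This
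solves problem (b) of Theorem~\ref{thm:main}.

For the converse, consider the system of linear inequalities which says that
$\pi$ is a distribution on action profiles whose expected payoff vector is at
least $\mm$. It is feasible by Nash's theorem. A $\delta$-individually rational
profile $s$ induces a distribution $\pi_0$ that violates each inequality by at
most $\delta$. By Hoffman's bound \citep[Theorem 10.5]{Schrijver86}, the system
then has a solution $\pi$ with $\|\pi-\pi_0\|_1\le C\delta$. Here $C$ does not
depend on the right-hand side, and can be taken to be 2 raised to a fixed
polynomial in the size of the coefficient matrix. Use Theorem~\ref{thm:upper}
to find $s$ with $\delta=\eps/C$, and output $U(s)$.
\end{proof}

In particular, for any discount factor, it is $\Lab_3$-hard to compute the
payoffs of some NE of a repeated 3-player game to inverse-polynomial accuracy.

\section{Related Work}\label{sec:related}

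The work closest to ours is that of \citet{BCIKMP10}. They prove that it is
PPAD-hard to find approximate equilibrium strategies in a discounted repeated
game with three players, by adding to a 2-player game a ``kibitzer'' who is
paid for pointing out profitable deviations. Our audits descend from their
kibitzer. In their games, however, the payoffs sum to 0 and every minimax value
is 0, so finding an individually rational payoff vector is trivial. What is new
in Theorem~\ref{thm:audit} is that every player can act as a kibitzer, including
those who supply the strategies being checked. This makes the minimax values
themselves depend on the solutions. \citet{BCIKMP10} also prove the NP-hardness
of approximating a single minimax value, a problem studied further by
\citet{HHMS08}.

There have been several ways around these results. \citet{LS05} give a
polynomial-time algorithm for repeated games with two players, and \citet{KS08}
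treat more players by allowing correlated threats. \citet{HPS14} use
cryptography to correlate the punishments, and so find equilibria for
computationally bounded players in polynomial time; the payoffs that they
guarantee are based on $\cmm$. \citet{AC13} give an algorithm for undiscounted
repeated games that succeeds with high probability on random games, but is not
guaranteed to succeed on all games. Corollary~\ref{cor:folk} shows that some
such concession is needed, unless every problem in UPPAD can be solved in
polynomial time. It does so without any assumption about how strategies are
represented.

Among cooperative solution concepts, the coco value of \citet{KK13} and its
extension to $n$ players by \citet{KN21} are defined using 2-player zero-sum
games between coalitions. They can therefore be computed in polynomial time for
fixed $n$. Under the same assumption about UPPAD, Theorem~\ref{thm:main} shows
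that no modification of them can be both individually rational for three
players and polynomial-time computable. In a similar spirit, \citet{AGLMPT26}
show that it can be hard to meet another weak requirement, that no player
choose a worst response. Their hardness results concern pure action profiles,
which need not exist; the outcomes that we seek always do.

The ingredients of Lemma~\ref{lem:readout} come from the proofs that NE is
PPAD-complete \citep{DGP09,CDT09}: simulating gates by players, averaging over
shifted copies of a circuit to cope with unreliable comparisons, and forcing
one player to spread her probability evenly over many simulated ones. The
residues in Theorem~\ref{thm:lower} are a jointly controlled lottery
\citep{AM95}. The evidence for the hardness of problems with unique solutions
is due to \citet{BPR15} and \citet{GGH26}. Finally, our lower bound needs
inverse-polynomial error; we do not determine whether every constant error can
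be achieved in polynomial time.

\appendix

\section{Proof of Lemma~\ref{lem:readout}}\label{app:readout}

\begin{restated}{lem:readout}
Fix $n\ge2$. Given an instance of $\Lab_n$, we can compute in polynomial time a
set $S$, a function $R:S\times S\to[0,1]$, functions
$g_1,\ldots,g_n:S\to[-1,1]$ with $\sum_cg_c=0$, and a number $\eta\in(0,1]$
with $1/\eta$ polynomially bounded, such that $\reg(\beta)+g_c(\beta)\ge\eta$
for every absent label $c$ and every $\beta\in\Delta(S)$.
\end{restated}

\begin{proof}
Let $H$ and $\eps_0$ be given by Theorem~\ref{thm:CDT}. By duplicating actions,
we can assume that both players in $H$ have $N$ actions. We view a profile in
$H$ as a vector $z\in[0,1]^{2N}$. Let
$$J=\frac{12N}{\eps_0},\quad M=64nN,\quad\kappa=\frac1{32n},\quad
\omega=\frac1{2JM},\quad\lambda=\min\Big(\frac{\eps_0}2,\ \kappa\omega\Big).$$

\medskip\noindent\emph{Step 1: a circuit that computes a present label.}
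For a \emph{shift} $l\in\{0,\ldots,M-1\}$, consider the $2NJ$ bits that record
whether
\begin{equation}\label{eq:compare}
z_h>\frac{q+l/M}{J},\qquad h\in\{1,\ldots,2N\},\quad q\in\{0,\ldots,J-1\}.
\end{equation}
Let $y_h$ be the number of true comparisons for coordinate $h$, divided by $J$.
Then $|y_h-z_h|\le1/J$. Normalizing each player's part of $y$ gives a rational
profile $\hat z$ in which each player's strategy is within $2N/J$ of her
strategy in $z$, in the $\ell_1$ norm. This changes a player's gain from
deviating by at most $6N/J=\eps_0/2$. So if $z$ is an $(\eps_0/2)$-NE, then
$\hat z$ is an $\eps_0$-NE, and the second algorithm of Theorem~\ref{thm:CDT}
maps it to a solution $w$.

We can therefore construct a polynomial-size circuit of two-input NOR gates,
with $n$ distinct output gates, that has the following property. If its inputs
are the bits (\ref{eq:compare}) for some shift and some $(\eps_0/2)$-NE $z$,
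then exactly one output is 1, and the index of that output is a present label,
namely $\chi(w)$.

\medskip\noindent\emph{Step 2: a game with many agents.}
There are two \emph{base agents}, who play $H$ against each other. For each
shift there is also a separate copy of the circuit, with one agent for each
input and each gate. These agents have actions 0 and 1, and action 0 always
pays 0. For an input agent, action 1 pays the difference between the two sides
of the corresponding comparison (\ref{eq:compare}), where $z$ is the profile
played by the base agents. For a gate agent, action 1 pays
$\frac12-\xi_1-\xi_2$, where $\xi_1$ and $\xi_2$ are the probabilities with
which the agents for its two inputs play 1.

Let $m$ be the number of agents, let $S_j$ be the action set of agent $j$, and
let $S$ be the disjoint union of these sets. Each of these payoffs is a sum of
interactions with individual agents, since a constant can be absorbed into an
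interaction. That is, there is a function $Q:S\times S\to[-2,2]$, vanishing on
each $S_j\times S_j$, such that action $a$ pays $\sum_jQ(a,x_j)$ under the
profile $x=(x_1,\ldots,x_m)$.

Suppose that $x$ is a $\lambda$-NE of this game. Then the base agents play an
$(\eps_0/2)$-NE $z$ of $H$. Call a shift \emph{good} if the two sides of each of
its comparisons differ by at least $\omega$. As $l$ and $q$ vary, the
right-hand sides of (\ref{eq:compare}) are distinct multiples of $2\omega$. So
each coordinate of $z$ spoils at most one shift, and at most $2N=\kappa M$
shifts are not good.

We claim that, for a good shift, every agent in the copy plays the correct
value of its input or gate with probability at least $1-\kappa$. For an input
agent, the wrong action loses at least $\omega$, so it has probability at most
$\lambda/\omega\le\kappa$. For a gate agent, assume inductively that the claim
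holds for its inputs. Since $\kappa\le1/8$, the wrong action loses at least
$1/4$, so it has probability at most $4\lambda\le\kappa$. This proves the claim.

\medskip\noindent\emph{Step 3: a symmetric game.}
Let
$$\zeta=\frac{\lambda}{8m^2},\qquad\theta=\frac{\zeta^2}5,\qquad
\rho=\frac{\theta\lambda}{8m^2}.$$
Define $R_0(a,a')=-1$ if $a$ and $a'$ belong to the same agent, and
$R_0(a,a')=\theta Q(a,a')$ otherwise. Let $R=(1+R_0)/2$, which takes values in
$[0,1]$.

Suppose that $\reg(\beta)\le\rho$, so that the regret of $\beta$ with respect
to $R_0$ is at most $2\rho$. Let $p_j=\beta(S_j)$. For $a\in S_j$, we have
$R_0(a,\beta)=\theta Q(a,\beta)-p_j$. Hence
$R_0(\beta,\beta)\le2\theta-\sum_jp_j^2$. Since some $p_j$ is at most $1/m$, we
also have $\max_aR_0(a,\beta)\ge-2\theta-1/m$. Therefore
$$\sum_j(p_j-1/m)^2=\sum_jp_j^2-1/m\le2\rho+4\theta\le\zeta^2.$$
In particular, $|mp_j-1|\le m\zeta\le1/2$ for all $j$.

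Let $x_j$ be $\beta$ conditioned on $S_j$. The regret of $\beta$ with respect
to $R_0$ is the sum over $j$ of the nonnegative terms
$p_j(\max_{a\in S}R_0(a,\beta)-R_0(x_j,\beta))$. So, for each $j$,
$$m\Big(\max_{a\in S_j}Q(a,\beta)-Q(x_j,\beta)\Big)
\le\frac{2\rho m}{p_j\theta}\le\frac{4\rho m^2}{\theta}=\frac\lambda2.$$
Moreover, $mQ(a,\beta)=\sum_jmp_jQ(a,x_j)$ differs from $\sum_jQ(a,x_j)$ by at
most $2m^2\zeta=\lambda/4$. It follows that $x$ is a $\lambda$-NE of the game
in Step 2.

\medskip\noindent\emph{Step 4: the functions $g_c$.}
Let $f_c(a)=m/M$ if $a$ is action 1 of the agent for the $c$th output gate in
some copy, and let $f_c(a)=0$ otherwise. Define
$$g_c=\frac\rho{2m}\Big(\frac1n\sum_{c'}f_{c'}-f_c\Big),\qquad
\eta=\frac\rho{8nm}.$$
Then $\sum_cg_c=0$ and $|g_c|\le\rho/2$, and $1/\eta$ is polynomially bounded.

Let $c$ be absent. If $\reg(\beta)>\rho$, then
$\reg(\beta)+g_c(\beta)\ge\rho/2\ge\eta$. So suppose that
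$\reg(\beta)\le\rho$, and let $x$ be as in Step 3. The value $f_{c'}(\beta)$ is
the average over the $M$ copies of $mp_jx_j(1)$, where $j$ is the agent for the
$c'$th output of the copy; recall that $mp_j\in[1/2,3/2]$. By Steps 1 and 2, in
the copy for each good shift, the agent for output $c$ plays 1 with probability
at most $\kappa$, while some output agent plays 1 with probability at least
$1-\kappa$. At most a fraction $\kappa$ of the shifts are not good. Thus
$$f_c(\beta)\le\tfrac32(\kappa+\kappa)=3\kappa,\qquad
\sum_{c'}f_{c'}(\beta)\ge\tfrac12(1-\kappa)^2\ge\tfrac12-\kappa.$$
It follows that $g_c(\beta)\ge\frac\rho{2m}\big(\frac1{2n}-4\kappa\big)\ge\eta$.
Since $\reg(\beta)\ge0$, this completes the proof.
\end{proof}

\section{Proof of Lemma~\ref{lem:feasible}}\label{app:feasible}

\begin{restated}{lem:feasible}
Fix $n$. Given an $n$-player game with payoffs in $[0,1]$ and a rational vector
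$b$, we can decide in polynomial time whether $b\in F$. If $b\in F$ and
$b\ge0$, then, given $\delta>0$ in binary, we can find in polynomial time a
rational $2\delta$-efficient profile $s$ with $U(s)\ge b-\delta\one$.
\end{restated}

\begin{proof}
For any profile $s$ and player $i$, the vector $U(s)\in\IR^n$ is a convex
combination of the vectors $U(a_i,s_{-i})$ for $a_i\in A_i$. By
Carath\'eodory's theorem, we can replace $s_i$ by a strategy that uses at most
$n+1$ actions without changing $U(s)$. We do this for each player in turn.
Thus, $b\in F$ if and only if $U(s)\ge b$ has a solution in which every
strategy uses at most $n+1$ actions.

There are polynomially many choices of such supports. Each gives a system of
polynomial inequalities in at most $n(n+1)$ variables, of degree at most $n$.
With the number of variables and the degree fixed, the solvability of such a
system over the reals can be decided in polynomial time \citep{Renegar92}. This
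proves the first claim.

For the second claim, use binary search to find the largest integer
$j\in[0,1/\delta]$ such that $b'=b+j\delta\one\in F$. Since $b\ge0$ and payoffs
are at most 1, we have $b'+\delta\one\notin F$. Choose supports for which
$U(s)\ge b'$ is solvable. By repeatedly bisecting the ranges of the variables
and testing solvability, find a rational box in the unit cube that contains a
solution and has sides of length at most $\delta/(2n(n+1))$. Take the lowest
corner of the box and, for each player, add the missing probability to one
action. In the resulting profile $s$, each strategy is within $\delta/n$ of the
corresponding strategy in that solution, in the $\ell_1$ norm. Hence
$U(s)\ge b'-\delta\one\ge b-\delta\one$. A profile that gave every player $i$
more than $U_i(s)+2\delta$ would show that $b'+\delta\one\in F$, so $s$ is
$2\delta$-efficient.
\end{proof}

\begin{thebibliography}{99}

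\bibitem[Ahunbay et~al.(2026)]{AGLMPT26}
Ahunbay, M.~\c{S}., P.~W. Goldberg, E.~Lock, P.~Mertikopoulos, B.~S.~R.
Pradelski, and B.~Tarbush (2026). Avoiding the worst: the computational
complexity of not worst-responding. arXiv:2602.10966.

\bibitem[Andersen and Conitzer(2013)]{AC13}
Andersen, G. and V.~Conitzer (2013). Fast equilibrium computation for
infinitely repeated games. In \emph{Proc.\ 27th AAAI Conference on Artificial
Intelligence}.

\bibitem[Aumann and Maschler(1995)]{AM95}
Aumann, R.~J. and M.~Maschler (1995). \emph{Repeated Games with Incomplete
Information}. MIT Press.

\bibitem[Bitansky et~al.(2015)]{BPR15}
Bitansky, N., O.~Paneth, and A.~Rosen (2015). On the cryptographic hardness of
finding a Nash equilibrium. In \emph{Proc.\ 56th IEEE Symposium on Foundations
of Computer Science}.

\bibitem[Borgs et~al.(2010)]{BCIKMP10}
Borgs, C., J.~Chayes, N.~Immorlica, A.~T. Kalai, V.~Mirrokni, and
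C.~Papadimitriou (2010). The myth of the Folk Theorem. \emph{Games and Economic
Behavior 70}(1), 34--43.

\bibitem[Chen et~al.(2009)]{CDT09}
Chen, X., X.~Deng, and S.-H. Teng (2009). Settling the complexity of computing
two-player Nash equilibria. \emph{Journal of the ACM 56}(3).

\bibitem[Daskalakis et~al.(2009)]{DGP09}
Daskalakis, C., P.~W. Goldberg, and C.~H. Papadimitriou (2009). The complexity
of computing a Nash equilibrium. \emph{SIAM Journal on Computing 39}(1),
195--259.

\bibitem[Etessami and Yannakakis(2010)]{EY10}
Etessami, K. and M.~Yannakakis (2010). On the complexity of Nash equilibria and
other fixed points. \emph{SIAM Journal on Computing 39}(6), 2531--2597.

\bibitem[Ghosh et~al.(2026)]{GGH26}
Ghosh, A., P.~W. Goldberg, and A.~Hollender (2026). The complexity of computing
a unique Nash equilibrium. arXiv:2612.13114.

\bibitem[Halpern et~al.(2014)]{HPS14}
Halpern, J.~Y., R.~Pass, and L.~Seeman (2014). The truth behind the myth of the
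Folk Theorem. In \emph{Proc.\ 5th Conference on Innovations in Theoretical
Computer Science}. arXiv:1312.1017.

\bibitem[Hansen et~al.(2008)]{HHMS08}
Hansen, K.~A., T.~D. Hansen, P.~B. Miltersen, and T.~B. S{\o}rensen (2008).
Approximability and parameterized complexity of minmax values. In \emph{Proc.\
4th Workshop on Internet and Network Economics}. arXiv:0806.4344.

\bibitem[Kalai and Kalai(2013)]{KK13}
Kalai, A. and E.~Kalai (2013). Cooperation in strategic games revisited.
\emph{Quarterly Journal of Economics 128}(2), 917--966.

\bibitem[Kohlberg and Neyman(2021)]{KN21}
Kohlberg, E. and A.~Neyman (2021). Cooperative strategic games.
\emph{Theoretical Economics 16}(3), 825--851.

\bibitem[Kontogiannis and Spirakis(2008)]{KS08}
Kontogiannis, S.~C. and P.~G. Spirakis (2008). Equilibrium points in fear of
correlated threats. In \emph{Proc.\ 4th Workshop on Internet and Network
Economics}.

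\bibitem[Lipton et~al.(2003)]{LMM03}
Lipton, R.~J., E.~Markakis, and A.~Mehta (2003). Playing large games using
simple strategies. In \emph{Proc.\ 4th ACM Conference on Electronic Commerce},
pp.\ 36--41.

\bibitem[Littman and Stone(2005)]{LS05}
Littman, M.~L. and P.~Stone (2005). A polynomial-time Nash equilibrium
algorithm for repeated games. \emph{Decision Support Systems 39}(1), 55--66.

\bibitem[Nash(1950)]{Nash50}
Nash, J. (1950). Equilibrium points in $n$-person games. \emph{Proceedings of
the National Academy of Sciences 36}(1), 48--49.

\bibitem[Renegar(1992)]{Renegar92}
Renegar, J. (1992). On the computational complexity and geometry of the
first-order theory of the reals, Part I. \emph{Journal of Symbolic Computation
13}(3), 255--299.

\bibitem[Rong and Halpern(2014)]{RH14}
Rong, N. and J.~Y. Halpern (2014). Cooperative equilibrium: a solution
predicting cooperative play. arXiv:1412.6722.

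\bibitem[Schrijver(1986)]{Schrijver86}
Schrijver, A. (1986). \emph{Theory of Linear and Integer Programming}. Wiley.

\bibitem[Sorin(1992)]{Sorin92}
Sorin, S. (1992). Repeated games with complete information. In R.~J. Aumann and
S.~Hart (Eds.), \emph{Handbook of Game Theory with Economic Applications},
Volume 1, pp.\ 71--107. Elsevier.

\end{thebibliography}

\end{document}
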